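# Pointwise Linear Iterative Learning Control Beyond Passivity: Bounded Inputs and Sharp Rates for Spacecraft Position and Attitude Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**—A spacecraft that repeats a proximity maneuver can learn the required force and torque by summing its past tracking errors at each instant. Such pointwise iterative learning control (ILC) needs no differentiation, filtering or switching, but its theory rests on passivity. Passivity fails when (i) the actuators couple the loops nonsymmetrically, or (ii) only the pose is measured. We treat both cases for nonlinear plants with repeatable uncertainties and exact resetting. If the coupling matrix has angle $\phi<\pi/2$, power-law weights on past velocity errors give uniformly bounded inputs and an error $O(k^{-(1-2\phi/\pi)})$ at iteration $k$. A large fixed gain suffices in general, and every positive gain works for rigid spacecraft. If the coupling is symmetric, the data are Lipschitz in time and the fixed gain is large, pose errors alone give bounded inputs and a pose error $O((\log k)^{-2})$. Both orders are optimal among linear pointwise laws that have time-independent weights, bounded feedback gain, and an input bound uniform in $k$ and at most exponential in the horizon. No law in this class guarantees convergence in the worst case for relative degree two with $\phi>0$, or for any higher relative degree.

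**Index Terms**—Iterative learning control, bounded inputs, nonsymmetric coupling, velocity-free control, fundamental limits, spacecraft proximity operations.

## I. Introduction

Rendezvous, docking and inspection require a spacecraft to follow a position and an attitude profile together. The hardware rarely keeps the two tasks apart. A thrust line that misses the center of mass produces torque, and a tilted thruster pushes along the wrong axis. A docking camera, moreover, reports pose rather than velocity.

When the maneuver is repeated, iterative learning control (ILC) can remove the repeatable error. Contraction-based designs typically differentiate the error as many times as the relative degree [2], [3]. Passivity-based and adaptive designs avoid this [4]–[7]. They update the input at time $t$ from errors measured at the same $t$, as in
$$u_k(t)=u_{k-1}(t)-\gamma s_k(t),\tag{1}$$
where $s_k$ is a velocity error. We call such laws *pointwise*. Higher-order versions use several past iterations [8]. Other derivative-free designs give up the pointwise structure, for example by reversing signals in time [9].

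Zhang, Meng and Tan [1] identify two obstacles to adaptive ILC for spacecraft: coupling between the learning loops, and the lack of a uniform input bound. They address these with dual numbers, a segment-based projection and sign feedback. The sign feedback rejects even nonrepeatable disturbances, but it has infinite incremental gain. Their analysis also needs velocities, assumes that the commanded force and torque are delivered exactly, and gives no rate. This leaves a basic question: how much coupling, and how little sensing, can pointwise learning tolerate with bounded gain and bounded inputs? Law (1) is fragile in both respects. As Section V shows, it diverges under an arbitrarily small thruster rotation, and also when pose replaces velocity.

This paper answers the question for linear pointwise laws, under repeatable uncertainties and exact resetting. The contributions are as follows.

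1. **Learning under nonsymmetric coupling.** For coupling angle $\phi<\pi/2$, a power-law memory gives bounded inputs and error $O(k^{-(1-2\phi/\pi)})$. A logarithmic kernel converges without knowledge of $\phi$. General plants need a large fixed gain, while rigid spacecraft and revolute manipulators do not (Theorem 1).
2. **Learning from pose alone.** For symmetric coupling, Lipschitz data and a large fixed gain, a pointwise law gives bounded inputs and pose error $O((\log k)^{-2})$. It uses no velocity, observer or filter (Theorem 2).
3. **Matching limits.** Consider linear laws with time-independent weights, bounded feedback gain, and an input bound uniform in $k$ and at most exponential in the horizon. The weights may be matrices, may change with $k$, and may use the whole history. On a family of spinning test plants, the best worst-case errors are the following (Theorem 3).

| Relative degree | Coupling angle | Best order of the error |
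|---|---|---|
| 1 (velocity) | $0\le\phi<\pi/2$ | $k^{-(1-2\phi/\pi)}$ |
| 2 (pose) | $\phi=0$ | $(\log k)^{-2}$ |
| 2 (pose) | $\phi>0$ | no convergence |
| $\ge3$ | any | no convergence |

Several of our tools are classical. The coupling angle is the largest matrix phase [10], and the power-law weights are those of discrete fractional integration [11]. Powers of $I-V$, with $V$ the Volterra operator, are unbounded in the supremum norm but behave better after averaging [12], which motivates our Cesàro weights. The comparison used for arbitrary gains is a relative energy argument [13]. The lower bounds follow the conformal method behind Szegő's inequality at a corner [14] and the gain margin problem [15].

Section II introduces the kernels and norms. Section III gives the dynamics and objectives, and Section IV the laws and their analysis. Section V contains closed-form examples, and Section VI concludes. The lemmas are proved in the appendices.

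*Notations:* $|\cdot|$ is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is its supremum over $[0,T]$. Iterations are indexed by $k\ge0$. A symbol without its index denotes the whole sequence, and $\Delta\xi_j=\xi_j-\xi_{j-1}$. The map $\Pi_R$ is the projection onto the ball of radius $R$. Positive constants $c,C$ may change between lines and never depend on $k$.

## II. Coupling Angles and Learning Kernels

### A. Coupling Angles

For $\beta>0$ and $0\le\phi<\pi/2$, let $\mathcal S(\beta,\phi)$ be the set of real square matrices $B$ such that
$$\operatorname{Re}(v^*Bv)\ge\beta|v|^2,\qquad|\arg(v^*Bv)|\le\phi$$
for all complex $v\ne0$. The case $\phi=0$ consists of symmetric positive definite matrices. Every $B$ with $B+B^\top>0$ belongs to some $\mathcal S(\beta,\phi)$. A rotation through $\psi$, with $|\psi|<\pi/2$, has angle $|\psi|$.

### B. Learning Kernels

Put $\nu=1/(1-\zeta)$ for $|\zeta|<1$. We use two kernels $\ell(\zeta)=\sum_jw_j\zeta^j$.

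- The **power kernel** is $\ell=\gamma\nu^a$, with $\gamma>0$ and $0<a\le1$. Thus $w_0=\gamma$ and $w_j=w_{j-1}(j-1+a)/j$.
- The **logarithmic kernel** is $\ell=\gamma+\log\nu$, with $\gamma\ge2$. Thus $w_0=\gamma$ and $w_j=1/j$.

Let $G_k=\sum_{j\le k}w_j$. For the power kernel, $G_k=\gamma\prod_{j=1}^k(1+a/j)$ lies between $\gamma(k+1)^a$ and $3\gamma(k+1)^a$. For the logarithmic kernel, $G_k$ is within a factor of two of $\gamma+\log(k+2)$. In both cases $w_j$ is positive and nonincreasing, so $G_k$ increases and $G_k/(k+1)$ does not.

With the Cesàro weights $b_k=\binom{k+3}{3}$, define
$$(\mathcal L\xi)_k=\sum_{j=0}^k\frac{b_j}{b_k}w_{k-j}\xi_j,\qquad\hat\xi(\zeta)=\sum_{j\ge0}b_j\xi_j\zeta^j.\tag{2}$$
Then $\widehat{\mathcal L\xi}=\ell\hat\xi$, and the constant sequence $1$ has transform $\nu^4$.

Iteration $k$ will be studied on the circle $|\zeta|=1-1/N$, where $N=k+2$. We write $\oint$ for the mean over this circle and put $\vartheta=|\nu|/N\in(0,1]$. Cauchy's formula gives
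$$|\xi_k|\le CN^{-3}\oint|\hat\xi|.\tag{3}$$

**Lemma 1.** On this circle the following hold.

(a) $\oint\vartheta^{3/2}\le C/N$ with an absolute constant, and $|\ell|\le3G_k$.

(b) The logarithmic kernel satisfies $\operatorname{Re}\ell\ge\max\{\gamma/2,\ G_k\vartheta^{1/4}/8\}$ and $|\operatorname{Im}\ell|\le\pi/2$.

(c) If $B\in\mathcal S(\beta,\phi)$, then
$$\operatorname{Re}(\ell\,v^*Bv)\ge(cG_k\vartheta^2-\kappa)|v|^2.\tag{4}$$
Here $(c,\kappa)=(a\beta/3,\,0)$ for a power kernel with $a\le1-2\phi/\pi$, and $(c,\kappa)=(\beta/8,\,\pi|B|/2)$ for the logarithmic kernel.

*Proof.* See Appendix A.

**Remark 1.** The summation in (1) has a phase approaching $\pm\pi/2$, which leaves no margin for the plant. The power kernel leaves the margin $(1-a)\pi/2$. The logarithmic kernel is unbounded but has bounded imaginary part, which is the fact behind Hilbert's inequality.

### C. Norms Along the Iteration Axis

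For $m\in\{0,1\}$, define
$$[\xi]_k=N^{-7/2}\Big(\oint\vartheta^{-2}|\hat\xi|^2\Big)^{1/2},\qquad\|\xi\|_{(m)}=\sup_kG_k^m[\xi]_k.$$
The next lemma shows that these norms are compatible with nonlinear maps.

**Lemma 2.** The following hold with absolute constants.

(a) The norm $\|\xi\|_{(m)}$ is equivalent to $\sup_kG_k^m(|\xi_k|+D_k\xi)$, where
$$D_k\xi=\Big((k+1)\sum_{j=k+1}^{2k+1}|\Delta\xi_j|^2\Big)^{1/2}.$$
Hence termwise products satisfy $\|\xi\eta\|_{(1)}\le C\|\xi\|_{(1)}\|\eta\|_{(0)}$. An $L$-Lipschitz map vanishing at zero increases $\|\cdot\|_{(1)}$ by a factor of at most $CL$.

(b) $\|\mathcal L\xi\|_{(0)}\le3\|\xi\|_{(1)}$.

(c) For the logarithmic kernel, $\|\mathcal L^{-1}\xi\|_{(1)}\le2\|\xi\|_{(1)}/\gamma$ and $|(\mathcal L^{-1}\xi)_k|\le C\|\xi\|_{(1)}/G_k^2$.

*Proof.* See Appendix B.

## III. Motion Kinematics and Dynamics

### A. Error Dynamics

The tracking error $x_k=(z_k,s_k)$ has a pose part $z_k$ and a velocity part $s_k$. On $[0,T]$ it obeys
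$$\dot z_k=g(t,x_k),\qquad\dot s_k=f(t,x_k)+A(t,x_k)\big(u_k-u_d(t)\big).\tag{5}$$
The functions $f,g,A$ and the ideal input $u_d$ are unknown and independent of $k$. Write $A_0(t)=A(t,0)$.

### B. Spacecraft Position and Attitude

We use the model of [1] with an unknown actuator matrix $B(t)$ added. Let $\mathring Q$ be the unit dual quaternion of the pose, with dual unit $\epsilon$, and let $\varpi=(\omega,v)$ be the body twist. Then
$$\dot{\mathring Q}=\tfrac12\mathring Q\circ(\omega+\epsilon v),\qquad M\dot\varpi+S(\varpi)\varpi=B(t)u+d(t).\tag{6}$$
Here $M=\operatorname{diag}(J,mI_3)$. The matrix $S(\varpi)=\operatorname{diag}(-(J\omega)^\times,m\omega^\times)$ is skew-symmetric and linear in $\varpi$. For a reference $(\mathring Q_d,\varpi_d)$ obeying the same kinematics,
$$u_d=B^{-1}\big(M\dot\varpi_d+S(\varpi_d)\varpi_d-d\big).$$

There are two useful ways to write (6) as (5).

- In the *velocity form*, $z=\mathring Q-\mathring Q_d\in\mathbb R^8$, $s=\varpi-\varpi_d$ and $A=M^{-1}B$.
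- In the *pose form*, $z=(2\delta q,\delta P)$ and $s=\dot z$. Here $\delta q$ and $\delta P$ are the quaternion vector part and the translation of $\mathring Q_d^*\circ\mathring Q$. For $|z|\le1$, the kinematics give $\dot z=E(z)(\varpi-\Psi(z)\varpi_d)$, with $E,\Psi$ smooth, invertible and equal to $I$ at zero. Thus $g=s$ and $A=E(z)M^{-1}B$.

### C. Control Objectives

**Assumption 1.** $x_k(0)=0$ for all $k$. The data in (5) are measurable in $t$, the functions $u_d$ and $A_0$ are bounded, and $f(t,0)=0$, $g(t,0)=0$. The maps $f,g,A$ are $L$-Lipschitz in $x$ on $|x|\le1$.

**Assumption 2.** There is a Lipschitz, symmetric positive definite $M(t)$ such that $B(t):=M(t)A_0(t)\in\mathcal S(\beta,\phi)$ for all $t$.

The next assumption is needed only to allow arbitrary gains.

**Assumption 3.** The maps $f,g,A$ are Lipschitz in $x$ on bounded sets, uniformly in $t$. For every $R$ there are $c,C>0$ such that any two trajectories $(x,u)$ and $(x',u')$ of (5) from the origin, with $|x'|\le1$ and $|u'-u_d|\le R$, satisfy
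$$c|x(t)-x'(t)|^2\le\int_0^t(s-s')^\top B(u-u')\,d\tau+C\int_0^t|x-x'|^2\,d\tau.\tag{7}$$

**Lemma 3.** Let the reference velocity be Lipschitz, and let $d$ and $B$ be bounded and measurable with $B(t)\in\mathcal S(\beta,\phi)$. Both forms of (6) satisfy the conditions on the plant in Assumptions 1 and 2, and the velocity form satisfies Assumption 3. A revolute manipulator driven by $Bu+d$ satisfies all three, with $z=q-q_d$ and $s=\dot z$.

*Proof.* See Appendix C.

As in [1], there are two objectives.

- **(C1) Perfect tracking:** $\|x_k\|_\infty\to0$.
- **(C2) Uniform boundedness:** $\sup_k\|u_k\|_\infty<\infty$.

We require in addition a fixed feedback gain, and we seek the best rate in (C1).

## IV. Controller Design and Analysis

### A. Learning Laws

The velocity law and the pose law are, respectively,
$$u_k(t)=-(\mathcal Ls(t))_k,\tag{8}$$
$$u_k(t)=-(\mathcal L^2z(t))_k.\tag{9}$$
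Each is a weighted sum of errors measured at time $t$. The current error has weight $\gamma$ in (8) and $\gamma^2$ in (9), at every iteration. All other terms are feedforward.

### B. Convergence and Boundedness Analysis

**Theorem 1.** Let Assumptions 1 and 2 hold. Apply (8) with the logarithmic kernel or with a power kernel of order $a\le1-2\phi/\pi$.

(a) There are constants $\gamma_0$ and $C$ such that, for all $\gamma\ge\gamma_0$, every iteration exists on $[0,T]$ and
$$\|x_k\|_\infty\le C/G_k,\qquad\|u_k\|_\infty\le C.$$
If $u_d$ is continuous, then $u_k\to u_d$ uniformly on $[t_0,T]$ for every $t_0>0$.

(b) If Assumption 3 also holds, these conclusions hold for every $\gamma$ allowed in Section II-B, with $C$ depending on $\gamma$.

*Proof.* The constants in Steps 1–4 are independent of $\gamma$.

***Step 1: Linear estimates.*** Let $h(t)$ be a measurable sequence with $H=\sup_t\|h(t)\|_{(1)}<\infty$, and consider
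$$\dot s=-A_0(\mathcal Ls+u_d)+h,\qquad s(0)=0.\tag{10}$$
Let $\Phi(t,\tau)$ be the transition matrix of $\dot v=-\ell(\zeta)A_0(t)v$. Along its solutions,
$$\tfrac{d}{dt}(v^*Mv)=-2\operatorname{Re}(\ell v^*Bv)+v^*\dot Mv.$$
By (4), on the $k$th circle and for $0\le\tau\le t\le T$,
$$|\Phi(t,\tau)|\le Ce^{-cG_k\vartheta^2(t-\tau)}.\tag{11}$$

The solution of (10) is $s=\bar s+\eta$, where
$$\hat{\bar s}=-\nu^4\int_0^t\Phi A_0u_d\,d\tau,\qquad\hat\eta=\int_0^t\Phi\hat h\,d\tau.$$
Indeed, these expressions are analytic in the unit disc, and the sequences they define solve the triangular system (10).

By (11), $|\hat{\bar s}|\le CN^4\vartheta^2\|u_d\|_\infty/G_k$. Lemma 1(a) and Minkowski's inequality give
$$\|\bar s(t)\|_{(1)}\le C\|u_d\|_\infty,\qquad\|\eta(t)\|_{(1)}\le C\int_0^t\|h\|_{(1)}\,d\tau.\tag{12}$$

The individual terms of $\eta$ obey a better bound. Since $e^{-y}\le y^{-1/4}$ for $y>0$, Lemma 1(a) gives
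$$N\oint\vartheta^2e^{-y\vartheta^2}\le Cy^{-1/4}.\tag{13}$$
Combining (11), (13) and the Cauchy–Schwarz inequality,
$$N^{-3}\oint|\hat\eta|\le C\int_0^t\big(G_k(t-\tau)\big)^{-1/8}[h(\tau)]_k\,d\tau\le CHG_k^{-9/8}.$$
By (3) and $|\ell|\le3G_k$, it follows that
$$G_k|\eta_k|+|(\mathcal L\eta)_k|\le CHG_k^{-1/8}.\tag{14}$$

***Step 2: A truncated system.*** Fix $R\ge1$. Put $\alpha_j=\min\{1,R/G_j\}$ and $x_j^\flat=\Pi_{\alpha_j}x_j$. Consider (10) together with $u=-\mathcal Ls$, $z(0)=0$ and
$$\dot z_j=g(t,x_j^\flat),\qquad h_j=f(t,x_j^\flat)+\big(A(t,x_j^\flat)-A_0\big)\Pi_R(u_j-u_d).\tag{15}$$
We have $|h_j|\le L(1+R)|x_j|$ and
$$|\Delta h_j|\le L(1+R)(|\Delta x_j|+|\Delta\alpha_j|)+LR\,|\Delta u_j|/G_j.$$
Also $|\Delta\alpha_j|\le R/((j+1)G_{j-1})$, because $G_j\ge(j+1)w_j$. Hence $D_k\alpha\le R/G_k$. Lemma 2(a) and (b) now give
$$\|h\|_{(1)}\le C_R(1+\|x\|_{(1)}),$$
and the same bound holds for $g(t,x^\flat)$.

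Solve (10) and (15) by Picard iteration from zero, evaluating $h$ and $g$ at the previous iterate. By (12), after enlarging $C_R$,
$$\|x^{(n+1)}(t)\|_{(1)}\le C_R+C_R\int_0^t\|x^{(n)}\|_{(1)}\,d\tau.$$
Every iterate is therefore bounded by $C_Re^{C_Rt}$. For each $k$, the components $0,\dots,k$ form a globally Lipschitz system, so their iterates converge. By Lemma 2(a), the limit satisfies $\sup_t\|x(t)\|_{(1)}\le C_R$ with a larger constant. Thus $H\le C_R$.

***Step 3: Removing the truncation.*** By (12), (14) and Lemma 2,
$$G_k|s_k|+|u_k|\le C_0\|u_d\|_\infty+C_RG_k^{-1/8},\tag{16}$$
where $C_0$ does not depend on $R$. Since $|\dot z_k|\le L(|z_k|+|s_k|)$, we also have $\|x_k\|_\infty\le e^{LT}\|s_k\|_\infty$. Choose
$$R=e^{LT}(C_0\|u_d\|_\infty+2)+\|u_d\|_\infty,\qquad\gamma_0=\max\{R,C_R^8\}.$$
Whenever $G_k\ge\gamma_0$, we get $|x_k|<R/G_k=\alpha_k$ and $|u_k-u_d|<R$. Both projections are then inactive, and $(x_k,u_k)$ solves (5). If $\gamma\ge\gamma_0$, this holds for all $k$. Uniqueness gives the bounds in (a).

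***Step 4: Convergence of the input.*** By (14), it suffices to treat $\bar u=-\mathcal L\bar s$. Since $\int_0^t\Phi\ell A_0\,d\tau=I-\Phi(t,0)$,
$$\hat{\bar u}-\nu^4u_d(t)=\nu^4\Big[\int_0^t\Phi\ell A_0\big(u_d(\tau)-u_d(t)\big)d\tau-\Phi(t,0)u_d(t)\Big].$$
Let $0<\delta\le t_0\le t$, and let $\operatorname{osc}(\delta)$ be the modulus of continuity of $u_d$. Split the integral at $t-\delta$. By (11), the bracket is at most $C\vartheta^{-2}(\operatorname{osc}(\delta)+e^{-cG_k\vartheta^2\delta})$. Then (3) and (13) give
$$|\bar u_k(t)-u_d(t)|\le C\operatorname{osc}(\delta)+C(G_k\delta)^{-1/4}.$$
Letting $k\to\infty$ and then $\delta\to0$ completes (a).

***Step 5: Arbitrary gains.*** Now let $(x,u)$ be the true closed loop and $(x',u')$ the truncated solution. Given the earlier iterations, $u_k$ equals $-\gamma s_k$ plus a bounded function. Comparing with the trajectory $(0,u_d)$ in (7) and applying Gronwall's inequality rules out finite escape. By induction, every iteration exists on $[0,T]$.

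Choose $k_0\ge1$ with $G_{k_0}\ge\gamma_0$. By Step 3, (7) applies to $(x_j,u_j)$ and $(x'_j,u'_j)$ for $j\ge k_0$. Put $\xi_j=b_j(s_j-s'_j)$, so that $b_j(u_j-u'_j)=-\sum_{i\le j}w_{j-i}\xi_i$.

Apply (4) and Parseval's identity to the polynomial $\sum_{j=k_0}^k\xi_j\zeta^j$, and let the radius tend to one. This gives
$$\sum_{k_0\le i\le j\le k}w_{j-i}\,\xi_j^\top B\xi_i\ge-\kappa\sum_{j=k_0}^k|\xi_j|^2.$$
The omitted terms satisfy $|\sum_{i<k_0}w_{j-i}\xi_i|\le C$, since $w_j\le\gamma$.

Multiply (7) by $b_j^2$ and sum over $k_0\le j\le k$. For $V=\sum_{j=k_0}^kb_j^2|x_j-x'_j|^2$, we obtain
$$V(t)\le C\int_0^t(V+k)\,d\tau,$$
so $V\le Ck$. Hence $|x_k-x'_k|\le Ck^{-5/2}$ and $|u_k-u'_k|\le CG_kk^{-5/2}$. Since $G_k\le\gamma(k+1)$, the conclusions of Steps 3 and 4 pass to $(x,u)$. ∎

**Remark 2.** For the spacecraft (6), the power kernel requires only an upper bound on $\phi$, and the logarithmic kernel requires no plant information. Mass, inertia and disturbance bounds are never used. With more prior information, a constant nonsymmetric gain can instead be made symmetrizable by a static multiplier, as in adaptive control [16]. Here $B(t)$ need only be measurable.

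**Theorem 2.** Let Assumptions 1 and 2 hold with $\phi=0$. Suppose that $g(t,x)=s$, that $A$ does not depend on $s$, and that $B$ and $u_d$ are Lipschitz in $t$. Apply (9) with the logarithmic kernel. There are constants $\gamma_0$ and $C$ such that, for all $\gamma\ge\gamma_0$, every iteration exists on $[0,T]$ and
$$\|z_k\|_\infty\le C/G_k^2,\qquad\|s_k\|_\infty\le C/G_k,\qquad\|u_k\|_\infty\le C.$$

*Proof.* Put $\chi=\mathcal Lz$ and $X=(\chi,s)$. The closed loop is equivalent to
$$\dot\chi=\mathcal Ls,\qquad\dot s=-A_0(\mathcal L\chi+u_d)+h,\qquad X(0)=0,\tag{17}$$
where $z=\mathcal L^{-1}\chi$, $u=-\mathcal L\chi$ and
$$h_j=f(t,x_j)+\big(A(t,z_j)-A_0\big)(u_j-u_d).$$
All constants below are independent of $\gamma$.

***Step 1: Linear estimate.*** Regard $h$ as given. The homogeneous transformed system is $\dot{\hat\chi}=\ell\hat s$, $M\dot{\hat s}=-\ell B\hat\chi$. Since $B$ is symmetric,
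$$\tfrac{d}{dt}(\hat\chi^*B\hat\chi+\hat s^*M\hat s)=-4\operatorname{Im}\ell\,\operatorname{Im}(\hat\chi^*B\hat s)+\hat\chi^*\dot B\hat\chi+\hat s^*\dot M\hat s.$$
The unbounded quantity $\operatorname{Re}\ell$ has cancelled. By Lemma 1(b), the transition matrix is bounded on $[0,T]$, uniformly in $k$, $\zeta$ and $\gamma$.

When $h=0$, the pair $(\hat\chi+\nu^4u_d/\ell,\ \hat s)$ solves this system with initial value $(\nu^4u_d(0)/\ell,\ 0)$ and forcing $(\nu^4\dot u_d/\ell,\ 0)$. Therefore
$$|\hat X|\le C|\nu|^4/|\ell|\le CN^4\vartheta^2/G_k.$$
As in (12), for general $h$ we obtain
$$\|X(t)\|_{(1)}\le C_1+C_1\int_0^t\|h\|_{(1)}\,d\tau.\tag{18}$$

***Step 2: Nonlinear terms.*** Suppose $\|X\|_{(1)}\le R$. Lemma 2 gives
$$\|z\|_{(1)}\le2\|X\|_{(1)}/\gamma,\qquad\|u\|_{(0)}\le3R,\qquad|x_j|\le C_2R/\gamma.$$
If $\gamma>C_2R$, Assumption 1 applies, and Lemma 2(a) yields
$$\|h\|_{(1)}\le C_3\|X\|_{(1)}+C_3R(R+1)/\gamma.$$
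Take $R=C_1(1+T)e^{C_1C_3T}$ and $\gamma_0>\max\{2,\ C_2R,\ C_3R(R+1)\}$. By (18), Picard iteration from zero preserves the bound
$$\|X(t)\|_{(1)}\le C_1(1+T)e^{C_1C_3t}.$$
For each $k$, the components $0,\dots,k$ stay in a bounded set on which $h$ is Lipschitz. They therefore converge to the solution of (17). By Lemma 2(a), this solution has $\sup_t\|X(t)\|_{(1)}\le CR$. The bounds on $s_k$, $u_k$ and $z_k$ now follow from Lemma 2. ∎

### C. Limits of Pointwise Linear Learning

Identify $\mathbb R^2$ with $\mathbb C$. For $r\ge1$, consider the test plants
$$\Big(\frac{d}{dt}+i\Omega\Big)^ry_k=e^{i\psi}(u_k-u_d)\tag{19}$$
with zero initial conditions. For $r=1$ and $r=2$, $y_k$ is the lateral velocity or position error of a unit-mass spacecraft, in body axes. The spacecraft spins at rate $\Omega$, and its thrusters are rotated through $\psi$. The choice $u_d=e^{-i\Omega t}$ corresponds to a constant inertial force.

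We allow every law
$$u_k(t)=-\sum_{j=0}^kW_{kj}\,y_j(t),\qquad W_{kj}\in\mathbb R^{2\times2},\quad|W_{kk}|\le\gamma^r.\tag{20}$$
The weights on past iterations are unrestricted. For $U\ge1$ and $\sigma\ge0$, call the law *$(U,\sigma)$-bounded at angle $\phi$* if
$$|u_k(t)|\le Ue^{\sigma t}\tag{21}$$
for all $k$, all $t\ge0$, all $\Omega$ and $\psi=\pm\phi$. For $r=1$ we require this for all measurable $u_d$ with $|u_d|\le1$. For $r\ge2$ we require it only for $u_d=e^{-i\Omega t}$, and we take $\sigma>0$. Thus (21) is objective (C2) in the exponentially weighted norm customary in ILC.

Let $\mathcal E_k=\sup_\Omega\|y_k\|_\infty$ for $\psi=0$ and $u_d=e^{-i\Omega t}$. If the weights are scalars, $\Omega$ can be set to zero throughout.

**Theorem 3.** Let $0\le\phi<\pi/2$, and let (20) be $(U,\sigma)$-bounded at angle $\phi$. There is $c>0$, depending only on $r$ and $\phi$, such that
$$\mathcal E_k\ge c\min\{T^r,\ U^{-1}\Lambda_k^{-r}\},$$
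where
$$\Lambda_k=\begin{cases}(\gamma+\sigma/\cos\phi)(k+1)^{1-2\phi/\pi},&r=1,\\ \gamma+\sigma\log(k+2),&r=2,\ \phi=0,\\ \sigma,&\text{otherwise.}\end{cases}$$

*Proof.* Fix $k$.

***Step 1: Reduction to complex scalar weights.*** Write $W_{kj}y=w_{kj}y+w'_{kj}\bar y$, where $|w_{kj}|\le|W_{kj}|$. Multiply $y$, $u$ and $u_d$ by $e^{i\Omega t}$. This removes $\Omega$ from (19) and replaces $w'_{kj}$ by $e^{2i\Omega t}w'_{kj}$.

Keep the new $u_d$ fixed and let $\Omega\to\infty$. On compact intervals, the states of iterations $0,\dots,k$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem and the Riemann–Lebesgue lemma, they converge uniformly to the solution with all $w'_{kj}=0$. The inputs converge weakly, so (21) survives. The limiting error for $\psi=0$ and $u_d=1$ is at most $\mathcal E_k$.

We may thus assume $\Omega=0$ and complex scalar weights, forming a lower triangular matrix $W$ of size $k+1$. With Laplace variable $p$, the transfer function from $u_d$ to $u_k$ is $F(e^{-i\psi}p^r)$, where
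$$F(q)=\big[W(qI+W)^{-1}\mathbf 1\big]_k$$
and $\mathbf 1$ is the vector of ones. This rational function vanishes at infinity. It has at most $k+1$ poles, all in $|q|\le\gamma^r$.

***Step 2: A bound near infinity.*** We claim that, for some $C_1\ge1$ depending only on $r$ and $\phi$,
$$|F(q)|\le C_1U\qquad\text{for }|q|\ge(C_1\Lambda_k)^r.\tag{22}$$

We use the following fact. Let $P$ be meromorphic in $\operatorname{Re}\xi>0$, with at most $n$ poles $\xi_j$ counted with multiplicity, all in $|\xi|\le\rho$. If $\limsup|P|\le K$ at every boundary point, including infinity, then in this half-plane
$$|P(\xi)|\le3K\qquad\text{for }|\xi|\ge2n\rho.\tag{23}$$
To see this, apply the maximum principle to $P\prod_j(\xi-\xi_j)/(\xi+\bar\xi_j)$ and use $((2n+1)/(2n-1))^n\le3$.

*Case 1: $r=1$.* By (21), the impulse response $\mathcal H$ satisfies $\int_0^t|\mathcal H|\le Ue^{\sigma t}$. Integration by parts gives $|F(e^{\mp i\phi}p)|\le2U$ for $\operatorname{Re}p>2\sigma$. Thus $|F|\le2U$ outside the open sector
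$$|\arg(q_0-q)|<a\pi/2,\qquad q_0=2\sigma/\cos\phi,\quad a=1-2\phi/\pi.$$
The map $\xi=(q_0-q)^{1/a}$ sends this sector onto the right half-plane, and the poles into $|\xi|\le(q_0+\gamma)^{1/a}$. By (23), $|F|\le6U$ whenever $|q-q_0|\ge(2k+2)^a(q_0+\gamma)$. This proves (22).

In the remaining cases, taking the Laplace transform in (21) with $u_d=1$ gives
$$|F(e^{\mp i\phi}p^r)|\le2U|p|/\operatorname{Re}p\qquad\text{for }\operatorname{Re}p\ge2\sigma.\tag{24}$$

*Case 2: $r=2$, $\phi=0$.* The odd function $F(p^2)/p$ has at most $2k+3$ poles, all in $|p|\le\gamma$. By (24), it is bounded by $U/\sigma$ on the edges of the strip $|\operatorname{Re}p|<2\sigma$. The map $\xi=e^{-i\pi p/(4\sigma)}$ sends the strip onto the right half-plane. By (23) and oddness, the function is bounded by $3U/\sigma$ in the part of the strip where
$$|\operatorname{Im}p|\ge Y:=\gamma+(4\sigma/\pi)\log(4k+6).$$
Together with (24), this gives $|F(p^2)|\le6U/|\cos\arg p|$ on the circle $|p|=Y_1:=Y+2\sigma$.

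On that circle, $|1+Y_1^2/p^2|=2|\cos\arg p|$. The maximum principle therefore bounds $(1+Y_1^2/p^2)F(p^2)$ by $12U$ outside it. Hence $|F(p^2)|\le16U$ for $|p|\ge2Y_1$, which proves (22).

*Case 3: $r=2$ and $\phi>0$, or $r\ge3$.* Every $q$ can be written as $e^{\mp i\phi}p^r$ with $\operatorname{Re}p\ge c_0|p|$. One can take $c_0=\sin(\phi/2)$ for $r=2$ and $c_0=1/2$ for $r\ge3$. By (24), $|F|\le2U/c_0$ for $|q|\ge(2\sigma/c_0)^r$.

***Step 3: The error.*** By (22), $F(q)=\sum_{n\ge1}c_nq^{-n}$ with $|c_n|\le C_1U(C_1\Lambda_k)^{rn}$. For $\psi=0$, $u_d=1$ and $C_1\Lambda_kt\le1$,
$$|u_k(t)|=\Big|\sum_{n\ge1}\frac{c_nt^{rn}}{(rn)!}\Big|\le2C_1U(C_1\Lambda_kt)^r.$$
So $|u_k(t)|\le1/2$ as long as $t^r\le1/(4C_1^{r+1}U\Lambda_k^r)$. On this interval $\operatorname{Re}y_k^{(r)}\le-1/2$, and hence $|y_k(t)|\ge t^r/(2\,r!)$. ∎

**Remark 3.** The proposed laws belong to the class in Theorem 3. On (19), their scalar weights let us set $\Omega=0$, and $M=I$. For $r=1$ and the power kernel with $a=1-2\phi/\pi$, estimate (11) holds on $[0,\infty)$, so (21) holds with $\sigma=0$. For $r=2$ and $\phi=0$, the transition matrix in the proof of Theorem 2 is bounded by $e^{\pi t/2}$, so (21) holds with $\sigma=\pi/2$. The orders in the table of Section I are therefore attained.

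**Remark 4.** The lower bound concerns the aligned plant $\psi=0$. A law in this class that tolerates misalignment is slowed even when none is present. In particular, a law that is bounded at every angle below $\pi/2$ has no polynomial rate.

**Remark 5.** For $r=1$, the exponent persists on a fixed horizon if the law is not too sensitive to resetting errors. Suppose (21) is known only on $[0,T]$, with $\sigma=0$. Suppose also that, for the same plants with $u_d=0$, initial errors of size at most one give $|y_j(T)|\le K$ for $j\le k$ and $\int_0^T|u_k|\le K$, where $K\ge2$. These bounds survive Step 1 and give $\int_{nT}^{(n+1)T}|\mathcal H|\le K^{n+1}$. The reduced law then satisfies (21) at iteration $k$, with $U+1$ in place of $U$ and $\sigma=3T^{-1}\log K$. If $K$ is polynomial in $k$, the lower bound loses only a factor of order $\log k$.

## V. Closed-Form Verification

Exact solutions show how the proposed laws differ from conventional ones. Take (19) with $\Omega=0$ and $u_d=1$. Consider first any finite-order law with constant real coefficients and zero history,
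$$u_k=\sum_{j=1}^n\alpha_ju_{k-j}-\sum_{j=0}^n\gamma_jy_{k-j},\qquad\mu(\zeta)=\frac{\sum_j\gamma_j\zeta^j}{1-\sum_j\alpha_j\zeta^j}.\tag{25}$$

**Theorem 4.** Let $r=1$ and $0<|\psi|<\pi/2$, or let $r=2$ and $\psi=0$. Under (25), $\|y_k\|_\infty$ does not tend to zero. If $\mu$ has a pole at $1$, as it does for (1), then for every $t>0$,
$$\limsup_{k\to\infty}k^{-1/(r+1)}\log|y_k(t)|>0.$$

*Proof.* Near $\zeta=0$, the series $Y=\sum_ky_k(t)\zeta^k$ equals
$$-\frac{\nu}{\mu}\big(1-\exp(-e^{i\psi}\mu t)\big)\quad(r=1),\qquad-\frac{\nu}{\mu}\big(1-\cos(t\sqrt\mu)\big)\quad(r=2).$$
If either assertion fails, the series converges in the unit disc, and the identity extends there away from the poles of $\mu$.

If $\mu(1)$ is finite, then for small $t>0$ the function $(1-\zeta)Y$ has a nonzero limit at $1$. By Abel's theorem, $y_k(t)\not\to0$.

If $\mu$ has a pole at $1$, approach $1$ along a nontangential ray. For $r=1$, choose the ray so that $e^{i\psi}\mu$ tends to infinity in a direction with negative real part. For $r=2$, choose it so that the limiting direction of $\mu$ is not positive real. On this ray, $\log|Y|\ge c(1-|\zeta|)^{-1/r}$. But $\log|y_k(t)|\le o(k^{1/(r+1)})$ would give $\log|Y|\le o((1-|\zeta|)^{-1/r})$, a contradiction. ∎

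By contrast, Theorem 1 gives error $O(k^{-8/9})$ for every thruster rotation up to $10^\circ$, using $a=8/9$. Using $a=1/2$, it gives $O(k^{-1/2})$ up to $45^\circ$.

The pose law can be solved exactly on $\ddot z_k=u_k-1$. Its transform is $\hat u=\nu^4(1-\cos\ell t)$, and $e^{\pm i\ell t}=e^{\pm i\gamma t}\nu^{\pm it}$. The binomial series gives
$$u_k(t)=1-\operatorname{Re}\Big[e^{i\gamma t}\prod_{j=1}^k\Big(1+\frac{it}{j+3}\Big)\Big].$$
The product has modulus at most $e^{t^2/6}$ for all $k$, while its phase grows like $t\log k$. The law thus acts as a spring that stiffens with each iteration, although its feedback gain is fixed. The inputs stay bounded but keep oscillating, so the input convergence in Theorem 1 does not extend to Theorem 2.

## VI. Conclusions

Pointwise learning can achieve perfect tracking with bounded inputs and a fixed feedback gain on plants that are not passive. With velocity errors, a coupling angle $\phi$ reduces the attainable exponent to $1-2\phi/\pi$. With pose errors alone, symmetric coupling and Lipschitz data, the attainable order is $(\log k)^{-2}$. Within the linear class of Theorem 3, these orders are optimal and the other cases admit no convergent law.

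The positive results assume repeatable disturbances and exact resetting, and Theorem 2 needs a sufficiently large gain. The lower bounds do not cover laws that filter in time, use time-varying weights or identify the plant.

## Appendix A: Proof of Lemma 1

(a) For $\zeta=(1-1/N)e^{i\theta}$ with $|\theta|\le\pi$, we have $|1-\zeta|\ge c(1/N+|\theta|)$. Thus $\vartheta\le C/(1+N|\theta|)$, which gives the integral bound. Also $|\ell|\le G_k+Nw_k\le3G_k$.

(b) Since $\operatorname{Re}\nu>0$ and $|\nu|\ge1/2$, we have $|\operatorname{Im}\ell|\le\pi/2$ and $\operatorname{Re}\ell\ge\gamma-\log2\ge\gamma/2\ge1$. With $y=-\log\vartheta\ge0$,
$$G_k/2\le\gamma+\log N=\operatorname{Re}\ell+y\le(1+y)\operatorname{Re}\ell\le4\vartheta^{-1/4}\operatorname{Re}\ell.$$

(c) The logarithmic case follows from (b). For the power kernel, put $\theta=\pi/2-|\arg\nu|$. Then $\sin\theta=|\nu|\operatorname{Re}(1-\zeta)\ge\vartheta$, and
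$$|\arg(\ell v^*Bv)|\le a(\pi/2-\theta)+\phi\le\pi/2-a\theta.$$
By concavity, $\sin(a\theta)\ge a\vartheta$. Therefore
$$\operatorname{Re}(\ell v^*Bv)\ge a\beta\gamma N^a\vartheta^{1+a}|v|^2\ge(a\beta/3)G_k\vartheta^2|v|^2.\qquad∎$$

## Appendix B: Proof of Lemma 2

(a) Put $y_j=b_j\xi_j$ and $y_{-1}=0$. Parseval's identity gives
$$[\xi]_k^2=N^{-5}\sum_j(1-1/N)^{2j}|\Delta y_j|^2.$$
For $j\ge1$,
$$\Delta y_j=b_j\Delta\xi_j+(\Delta b_j)\xi_{j-1},\tag{26}$$
where $b_j$ has order $j^3$ and $\Delta b_j$ has order $j^2$.

For $j\le2k+1$, the factor $(1-1/N)^{2j}$ is at least $e^{-4}$. The Cauchy–Schwarz inequality then gives $|y_j|\le CN^3[\xi]_k$. Thus $|\xi_j|\le C[\xi]_k$ for $k\le j\le2k+1$, and (26) gives $D_k\xi\le C[\xi]_k$.

Conversely, suppose $G_j^m(|\xi_j|+D_j\xi)\le1$ for all $j$. By (26), the sum of $|\Delta y_j|^2$ over $n\le j<2n$ is at most $Cn^5G_{n-1}^{-2m}$. The term $j=0$ obeys the bound for $n=1$. Since $G_k/G_{n-1}\le\max\{1,N/n\}$,
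$$G_k^{2m}[\xi]_k^2\le C\sum_{n=1,2,4,\dots}(n/N)^5\max\{1,N/n\}^2e^{-2n/N}\le C.$$
The product and composition rules follow by applying the equivalent norm to first differences.

(b) This follows from $|\ell|\le3G_k$.

(c) The first bound follows from $|\ell|\ge\gamma/2$. For the second, (3), Lemma 1 and the Cauchy–Schwarz inequality give
$$|(\mathcal L^{-1}\xi)_k|\le\frac{C}{N^3G_k}\oint\vartheta^{-1/4}|\hat\xi|\le\frac{C}{G_k}\Big(N\oint\vartheta^{3/2}\Big)^{1/2}[\xi]_k\le\frac{C[\xi]_k}{G_k}.\qquad∎$$

## Appendix C: Proof of Lemma 3

Assumptions 1 and 2 follow from the smoothness of the models, with $M(t)$ the inertia along the reference. It remains to prove (7). Put $\varsigma=s-s'$.

For the spacecraft,
$$M\dot\varsigma=-S(\varpi)\varsigma-S(\varsigma)\varpi'+B(u-u').$$
Since $S$ is skew-symmetric and $\varpi'$ is bounded,
$$\tfrac{d}{dt}\tfrac12\varsigma^\top M\varsigma\le\varsigma^\top B(u-u')+C|\varsigma|^2.$$
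Write $Z=z-z'=Z_r+\epsilon Z_c$, and regard twists as dual vectors. Then $2\dot Z=Z\circ(\omega+\epsilon v)+\mathring Q'\circ\varsigma$. Right multiplication by $\omega$ is skew-symmetric, so
$$\tfrac{d}{dt}|Z|^2\le|Z_c||Z_r||v|+C|Z||\varsigma|.$$
Since $|Z_r|\le2$ and $|v|\le C+|\varsigma|$, the right side is at most $C(|Z|^2+|\varsigma|^2)$. Adding the two inequalities and integrating gives (7).

For a manipulator $M(q)\ddot q+S(q,\dot q)\dot q+g_0(q)=Bu+d$, the matrix $\dot M-2S$ is skew-symmetric. The derivative of $\frac12\varsigma^\top M(q)\varsigma$ is therefore
$$\varsigma^\top\Big[B(u-u')-\big(M(q)-M(q')\big)\ddot q'-\big(S(q,\dot q)-S(q',\dot q')\big)\dot q'-g_0(q)+g_0(q')\Big].$$
For revolute joints, $M$ is uniformly positive definite. Moreover, $M$, $g_0$ and the coefficients of the linear map $\dot q\mapsto S(q,\dot q)$ are bounded and globally Lipschitz. The bounds on $(x',u')$ make $\dot q'$ and $\ddot q'$ bounded. All terms after the first are thus $O(|x-x'|^2)$. Adding the derivative of $|z-z'|^2$ and integrating gives (7). ∎
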